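# Static Execution Policies for Demand-Response Contracts of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When demand is exchangeable, execution is free and all demand-response contracts have the same size, a schedule fixed in advance is as good as any dynamic policy. We determine how far this result of Goyal, Iyengar and Qiu extends to indivisible contracts of unequal sizes, keeping the other two assumptions and the $\ell_\beta$ shortfall objective.**

**For any two sizes, we show that one static schedule is optimal for every exchangeable demand distribution. For arbitrary sizes and $T\ge3$ periods, the best static schedule costs at most $T-2$ times the dynamic optimum. Three sizes already make this bound tight. In fact, for almost every triple of sizes, the worst ratio over contract inventories and exchangeable demands is exactly $T-2$ for every $T\ge 3$. Ratios arbitrarily close to $T-2$ therefore occur with three integer sizes whose relative differences are arbitrarily small.**

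## I. INTRODUCTION

A utility that holds demand-response contracts must decide when to call them. A dynamic policy can react to the loads observed so far, but computing it requires a demand model or demand data. A static schedule can be announced to customers before the season starts. It is therefore useful to know when such a commitment costs nothing.

Goyal, Iyengar and Qiu [4, Theorem 1] give one such setting. If demand is exchangeable and there is no execution cost, it is optimal to spread the contracts evenly over the horizon, whatever is observed. They point out that the conclusion may fail without either hypothesis. Their model contains a third restriction: every contract removes the same amount of load. A utility with residential, commercial and industrial customers holds contracts of several sizes, and an even split is then usually impossible. In this paper, we study what remains of their theorem for such a portfolio.

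The related literature has two parts: i) execution of load-control contracts, and ii) balancing indivisible jobs on identical machines. In the first, Baldick, Kolos and Tompaidis [1] value and exercise interruptible contracts by dynamic programming. Fattahi, Dasu and Ahmadi [2] give approximations for direct load control whose error vanishes over long horizons.

In the second, McCormick, Smallwood and Spieksma [8] solve the makespan problem for two job lengths using planar lattice geometry and at most three machine configurations. Our two-size argument also uses lattice triangles, and shows that one triangle serves all convex objectives. Goel and Meyerson [3] study simultaneous approximation of many objectives through majorization. Wan [9] uses jobs of lengths $m-1$ and $m$, together with one long job, to show that an exactly simultaneous optimum on $m$ machines need not exist. Our explicit lower bound uses this pattern of lengths, with a different long job, an extra period and a random demand. These scheduling results compare fixed assignments with one another. We know of no earlier comparison with dynamic policies under exchangeable demand.

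To treat typical sizes, we use equidistribution in the space of lattices, in the form stated by Kleinbock, Shi and Weiss [5]. Marklof [6] applied related dynamics to Frobenius numbers.

### A. Our contribution

All results assume exchangeable demand and zero execution cost. The *adaptivity gap* of a list of sizes is the worst ratio of the best static cost to the best dynamic cost, over all inventories and demand distributions.

1) For any two sizes the gap is $1$. The optimal schedule does not depend on the demand distribution or on $\beta$, and it uses at most three distinct actions. The gap remains $1$ if we add smaller sizes, each dividing all larger ones (Theorem 1).

2) For any number of sizes and $T\ge3$, the gap is at most $T-2$ (Theorem 2). An explicit family with three sizes approaches this bound (Theorem 3).

3) For almost every list of three or more sizes, the gap equals $T-2$ for every $T\ge3$ (Theorem 4). The lower bound needs only an equal mixture of two i.i.d. demand distributions.

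These are statements about relative cost. In our lower bounds the optimal shortfall is small compared with one contract, and for peak load this is unavoidable (Remark 1). Section IV shows that three sizes can also make static schedules suboptimal under i.i.d. demand. We do not claim a large gap in that case.

### B. Model, Notation and Assumptions

An instance with $T$ periods and $d$ contract types is described by

$$\begin{aligned}
\delta\in\mathbb R_{>0}^d&=\text{load reduction from one contract of each type},\\
S\in\mathbb Z_+^d&=\text{inventory of contracts},\\
X_t&=\text{load in period } t \text{, net of the threshold},\\
n_t\in\mathbb Z_+^d&=\text{contracts exercised in period } t \text{ (the action)},\\
r_t=\delta\cdot n_t&=\text{relief in period } t.
\end{aligned}$$

The vector $X=(X_1,\dots,X_T)$ is exchangeable, that is, its law is invariant under permutations. A *policy* chooses $n_t$ as a measurable function of $X_{[t-1]}=(X_1,\dots,X_{t-1})$. The problem is

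$$\min\ \mathbb E\,F(X-r)\quad\text{s.t.}\quad\sum_{t=1}^T n_t\le S,\qquad\text{where } F(z)=\|z_+\|_\beta^{\gamma}.\tag{1}$$

Here $1\le\beta\le\infty$, and either $\gamma=1$ or $\gamma=\beta<\infty$. This covers the norm, peak-load and sum-of-powers objectives of [4], with equal penalty weights. Every theorem below holds for each of them. We assume $\mathbb E(X_1)_+^\gamma<\infty$.

We apply $F$ to vectors of any length. It is symmetric, convex and nondecreasing, and for concatenated vectors

$$0\le F(z)\le F(z,z')\le F(z)+F(z').\tag{2}$$

Leftover contracts can be exercised in the last period, so we require $\sum_t n_t=S$. Randomization does not help, since we can condition on the random seed.

A *schedule* is a policy that ignores $X$. Let OPT and STAT be the optimal costs over policies and over schedules. The adaptivity gap $G_T(\delta)$ is the least $G\ge1$ such that $\mathrm{STAT}\le G\cdot\mathrm{OPT}$ for all $S$ and $X$. It is unchanged when $\delta$ is multiplied by a positive number.

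We write $\rho\prec\rho'$, and say that $\rho'$ *majorizes* $\rho$, if $\rho$ is a convex combination of permutations of $\rho'$. Then $\Phi(\rho)\le\Phi(\rho')$ for every symmetric convex $\Phi$. For vectors with equal sums, each of the following is equivalent to $\rho\prec\rho'$ (see [7]):

- $\sum_t\phi(\rho_t)\le\sum_t\phi(\rho'_t)$ for every convex $\phi:\mathbb R\to\mathbb R$.
- $D_h(\rho)\le D_h(\rho')$ for every real $h$, where $D_h(\rho)=\sum_t(h-\rho_t)_+$.

A schedule is *balanced* if its relief vector is majorized by that of every schedule with the same inventory and horizon.

## II. STRUCTURE OF OPTIMAL POLICIES FOR TWO SIZES

In this section, we extend the static optimality theorem of [4].

**Theorem 1:** Suppose $d\le2$. More generally, suppose $\delta_1\le\dots\le\delta_d$ and $\delta_j/\delta_i$ is an integer whenever $i\le d-2$ and $j>i$. Then a balanced schedule exists for every $S$ and $T$, and it is optimal in (1) for every exchangeable demand. Hence $G_T(\delta)=1$. If $d\le2$, the schedule can be chosen with at most three distinct actions.

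We first isolate the backward induction of [4] in a form that we will use twice. Let $\mathcal A$ be a set of action sequences of length $T$, where each action carries a real relief. A completion of a prefix to a member of $\mathcal A$ is *balanced* if its relief vector is majorized by that of every other completion of that prefix.

**Lemma 1:** Suppose that every prefix $(a_1,\dots,a_k)$ of a member of $\mathcal A$, with $1\le k<T$, has a balanced completion $B(a_1,\dots,a_k)$. Let $\pi$ be a policy that produces finitely many action sequences, all in $\mathcal A$, and let $a_1$ be its first action. Then the fixed sequence $(a_1,B(a_1))$ costs no more than $\pi$.

*Proof:* Let $\pi^k$ follow $\pi$ for $k$ periods and then play $B(a_1,\dots,a_k)$. Thus $\pi^T=\pi$, and $\pi^1$ is the fixed sequence in the statement. We show that $\pi^k$ costs no more than $\pi^{k+1}$.

Let $E$ be the event that the first $k+1$ actions of $\pi$ take specified values. This event depends only on $X_{[k]}$. On $E$, both policies play fixed sequences with the same first $k$ reliefs $r_{[k]}$. Define

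$$\Phi(\rho)=\mathbb E\big[\mathbf 1_E\,F(X_{[k]}-r_{[k]},\,X_{k+1}-\rho_{k+1},\dots,X_T-\rho_T)\big].$$

This function is convex. It is symmetric because permuting $X_{k+1},\dots,X_T$ preserves the law of $X$ and does not affect $E$. On $E$, the remaining reliefs of $\pi^k$ are majorized by those of $\pi^{k+1}$, so they give no larger value of $\Phi$. Summing over the events $E$ proves the claim. ∎

The main step is the following fact about the plane.

**Lemma 2:** If $d=2$, then for every $\delta$, $S$ and $T$ there is a balanced schedule with at most three distinct actions.

*Proof:* Assume first that $\delta_1/\delta_2$ is irrational, so distinct lattice points have distinct reliefs. Let $\Lambda=\{x\in\mathbb Z^2:0\le x\le S\}$. For a strictly convex $\phi$, put $f(x)=\phi(\delta\cdot x)$ and consider the linear program

$$\min\sum_{x\in\Lambda}m_xf(x)\quad\text{s.t.}\quad\sum_x m_x=T,\quad\sum_x m_x\,x=S,\quad m\ge0.\tag{3}$$

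Its feasible set is a nonempty polytope that does not depend on $\phi$. Its integer points are the schedules, up to the order of the periods. By duality there is an affine function $\ell\le f$ on $\Lambda$ such that every optimal solution is supported on

$$C=\{x\in\Lambda:f(x)=\ell(x)\}.$$

*Step 1: $C$ is affinely independent.* No lattice point is a convex combination, with positive weights, of two or more distinct points of $C$. Such a point would lie in $\Lambda$, and strict convexity would give $f<\ell$ there.

It follows that no three points of $C$ are collinear and that the difference of any two is a primitive vector. Moreover, any three span a triangle containing no other lattice point. By Pick's theorem this triangle has area $1/2$, so two of its edge vectors form a basis of $\mathbb Z^2$.

Suppose $C$ contains four points. In suitable affine lattice coordinates they are $(0,0)$, $(1,0)$, $(0,1)$ and $(i,j)$. The area condition gives $|i|=|j|=|i+j-1|=1$, so $(i,j)$ is $(1,1)$, $(1,-1)$ or $(-1,1)$. In each case the four points can be labeled so that $x+x'=y+y'$. Since $\ell$ is affine,

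$$f(x)+f(x')=f(y)+f(y').$$

But the four reliefs are distinct and the two pairs have equal sums, so one pair lies strictly between the other. This contradicts strict convexity. Hence $|C|\le3$ and $C$ is affinely independent.

*Step 2: the optimum is unique and integral.* By Step 1, only one feasible $m$ is supported on $C$. Fix $x_0\in C$. Then

$$S-Tx_0=\sum_{x\in C\setminus\{x_0\}}m_x(x-x_0),$$

and the vectors $x-x_0$ form part of a basis of $\mathbb Z^2$. These coefficients are therefore integers, and so is $m_{x_0}$.

*Step 3: the optimum does not depend on $\phi$.* Let $\phi_0$ and $\phi_1$ be strictly convex, and put $\phi_\theta=(1-\theta)\phi_0+\theta\phi_1$. For each vertex of the polytope, the set of $\theta\in[0,1]$ at which it is optimal is closed. These finitely many sets cover $[0,1]$, and they are disjoint by Step 2. Since $[0,1]$ is connected, only one is nonempty.

Thus one schedule with at most three distinct actions minimizes $\sum_t\phi(r_t)$ for every strictly convex $\phi$. Adding $\epsilon z^2$ and letting $\epsilon\to0$ extends this to every convex $\phi$. The schedule is therefore balanced.

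If $\delta_1/\delta_2$ is rational, approximate $\delta$ by size vectors with irrational ratio. There are finitely many schedules, so the construction returns the same one along a subsequence. The inequalities defining majorization pass to the limit. ∎

The next lemma is a standard greedy argument for integer majorization (see [7, Chapter 5]).

**Lemma 3:** Suppose a list of integer sizes admits a balanced schedule for every inventory and horizon. Then so does the list obtained by adding the size $1$.

*Proof:* Start from a balanced schedule of the other contracts. Add the unit contracts one at a time, always to a period of least relief. Compare this with an arbitrary schedule whose unit contracts are also added last, one at a time.

For an integer $h$, each greedy addition replaces $D_h$ by $(D_h-1)_+$. Each addition to the other schedule replaces its $D_h$ by at least $(D_h-1)_+$. The inequality between the two values is therefore preserved. It holds for all real $h$ because $D_h$ is affine between consecutive integers. ∎

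*Proof of Theorem 1:* Lemma 2 handles the two largest sizes, and also $d=1$ by taking $S_2=0$. Add the remaining sizes in decreasing order, each time rescaling and applying Lemma 3. This gives balanced schedules for every inventory and horizon.

Let $\mathcal A$ be the set of all schedules. The completions of a prefix are the schedules of the remaining inventory, so Lemma 1 gives $\mathrm{OPT}=\mathrm{STAT}$. Finally, $\rho\mapsto\mathbb EF(X-\rho)$ is symmetric and convex, so a balanced schedule attains STAT. ∎

When a balanced schedule exists, strict convexity shows that every minimizer of $\sum_t r_t^2$ has the same reliefs up to order. A deterministic dynamic program over the remaining inventory therefore finds the policy of Theorem 1 without any demand samples.

## III. ADAPTIVITY GAP FOR THREE OR MORE SIZES

In this section, we bound the gap for arbitrary sizes and show that the bound is exact for almost all of them.

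### A. Upper bound

**Theorem 2:** For every $d$, every $\delta\in\mathbb R^d_{>0}$ and every $T\ge3$, we have $G_T(\delta)\le T-2$.

*Proof:* Fix a policy $\pi$ with first action $n_1$ and first relief $r_1$. Let $R=\delta\cdot(S-n_1)$. Among schedules of $S-n_1$ over periods $2,\dots,T$, choose one whose smallest relief $L$ is as large as possible. Put

$$W=R-(T-1)L\ge0,\qquad A=\mathbb E\,F(X_1-r_1,\ X_2-L,\ X_3-L-W).$$

We show that $\mathrm{STAT}\le(T-2)A$ and that $\pi$ costs at least $A$.

The chosen reliefs lie in the simplex $\{\rho:\rho_t\ge L,\ \sum_t\rho_t=R\}$. Its vertices are the permutations of $(L,L+W,L,\dots,L)$. Convexity, exchangeability and (2) give

$$\begin{aligned}
\mathrm{STAT}&\le\mathbb E\,F(X_1-r_1,\,X_2-L,\,X_3-L-W,\,X_4-L,\dots,X_T-L)\\
&\le A+(T-3)\,\mathbb EF(X_2-L)\le(T-2)A.
\end{aligned}$$

For the bound on $\pi$, identify actions with their reliefs and let

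$$\mathcal A=\Big\{(r_1,\rho_2,\dots,\rho_T)\in\mathbb R^T:\ \sum_{t\ge2}\rho_t=R,\ \ \min_{t\ge2}\rho_t\le L\Big\}.$$

By the choice of $L$, every relief sequence of $\pi$ belongs to $\mathcal A$.

Consider a prefix that leaves $q$ periods and total relief $R'$. If the constant vector with entries $R'/q$ is a completion, it is balanced. Otherwise $q\ge2$, $R'/q>L$, and every completion has an entry $y\le L$. Averaging its other entries shows that such a completion majorizes

$$v(y)=\Big(y,\frac{R'-y}{q-1},\dots,\frac{R'-y}{q-1}\Big).$$

The completion $v(L)$ lies on the segment from $v(y)$ to the constant vector. Hence $v(L)\prec v(y)$, and $v(L)$ is balanced.

Lemma 1 therefore applies. In both cases, a balanced completion of the prefix $(r_1)$ is

$$\Big(L,\ L+\frac W{T-2},\dots,L+\frac W{T-2}\Big).$$

Since $W/(T-2)\le W$, monotonicity and (2) show that the resulting sequence costs at least $A$. So does $\pi$. ∎

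### B. An explicit lower bound

For the rest of this section, let $T\ge4$ and $p=T-2$, unless stated otherwise.

**Theorem 3:** For $0<\epsilon<1$, the sizes $\delta=(p,\ p+1,\ p^2+p-1-\epsilon)$ satisfy $G_T(\delta)\ge(T-2)/(1+\epsilon)^\gamma$.

The inventory will force a choice between one period with a deficit and $p$ periods with slightly smaller deficits. For $0<a<b$ and $a<h$, call an inventory *$(h,a,b)$-critical* if the following hold.

i) There are schedules $P$ and $Q$ with the same first action. All reliefs of $P$ are at least $h-a$. All reliefs of $Q$ are at least $h$, except for one equal to $h-b$.

ii) Every schedule whose reliefs all exceed $h-b$ has at least $p$ reliefs equal to $h-a$.

**Lemma 4:** If $\delta$ admits an $(h,a,b)$-critical inventory, then $G_T(\delta)\ge p\,(a/b)^\gamma$.

*Proof:* With probability $1/2$, let all demands equal $h-a$. Otherwise let them be i.i.d., equal to $h$ with probability $\eta$ and to $0$ with probability $1-\eta$. This demand is exchangeable, and $X_1$ reveals which scenario holds.

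Play the common first action. Continue with $P$ in the first scenario and with $Q$ in the second. This gives $\mathrm{OPT}\le\eta b^\gamma/2$.

A schedule with some relief at most $h-b$ has expected cost at least $(b-a)^\gamma/2$ from the first scenario. By ii), any other schedule has expected cost at least $(1-(1-\eta)^p)a^\gamma/2$ from the second. For small $\eta$ the latter bound is the smaller one. Hence

$$G_T(\delta)\ge\frac{1-(1-\eta)^p}{\eta}\Big(\frac ab\Big)^\gamma,$$

and we let $\eta\to0$. ∎

*Proof of Theorem 3:* Take $h=p(p+1)$, $a=1$, $b=1+\epsilon$ and $S=(p+1,\,p^2,\,1)$. The two schedules, which follow the pattern in [9], are

$$\begin{aligned}
P&:\quad(0,p,0),\quad\text{then }(1,p-1,0)\text{ for }p\text{ periods},\quad\text{then }(1,0,1);\\
Q&:\quad(0,p,0)\text{ for }p\text{ periods},\quad\text{then }(p+1,0,0),\quad\text{then }(0,0,1).
\end{aligned}$$

Both use exactly $S$. The reliefs of $P$ are $h$, $h-1$ and $h-b+p$. Those of $Q$ are $h$, except for the last, which is $h-b$. This proves i).

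The contracts of the first two types have total size $(p+1)h$. If all reliefs exceed $h-b$, the contract of the third type shares its period with another contract. The other $p+1$ reliefs then sum to at most $(p+1)h-p$. They are integers and are at least $h-1$, so at least $p$ of them equal $h-1$. This proves ii), and Lemma 4 applies. ∎

### C. Almost every triple of sizes

The sizes in Theorem 3 are tuned to the horizon. We now show that tuning the inventory is enough.

**Theorem 4:** Let $d\ge3$. For Lebesgue-almost every $\delta\in\mathbb R^d_{>0}$, we have $G_T(\delta)=T-2$ for all $T\ge3$.

We use the following known result. It is [5, (1.4) and Theorem 1.1] with $m=1$, $n=2$ and equal weights, after reordering coordinates. For $y\in\mathbb R^2$ and $\lambda>0$, let

$$U_{\lambda,y}\,x=\big(x_1/\lambda,\ \ x_2/\lambda,\ \ \lambda^2(y_1x_1+y_2x_2+x_3)\big).$$

**Fact 1:** For almost every $y$, the trajectory $t\mapsto U_{e^{t/2},y}\mathbb Z^3$, $t\ge0$, is equidistributed with respect to Haar measure in the space of lattices of covolume one in $\mathbb R^3$.

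Such a trajectory visits every nonempty open set at arbitrarily large times. Consequently, given any basis of $\mathbb R^3$ with determinant one, there are a sequence $\lambda\to\infty$ and bases of $U_{\lambda,y}\mathbb Z^3$ converging to it. We call such a $y$ *generic*.

**Lemma 5:** Let $d=3$, suppose $y=(\delta_1/\delta_3,\delta_2/\delta_3)$ is generic, and let $0<\epsilon<1$. Then there is a sequence of $(h,a,b)$-critical inventories with $b/a\to1+\epsilon$.

*Proof:* We choose lattice coordinates in which nonnegativity confines all actions with relief near $h$ to a prescribed triangular prism.

*Step 1: a basis.* Put $\kappa=p(p+1)/(\delta_1\delta_2\delta_3)$ and

$$A_\lambda x=\big(\delta_1x_1/\lambda,\ \ \delta_2x_2/\lambda,\ \ \kappa\lambda^2\,\delta\cdot x\big).$$

Then $A_\lambda=D\,U_{\lambda,y}$, where $D=\operatorname{diag}(\delta_1,\delta_2,\kappa\delta_3)$ has determinant $p(p+1)$. The vectors

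$$w_1=(1,0,-1),\qquad w_2=(0,p,-1-\epsilon),\qquad w_3=(0,0,p+1)$$

also have determinant $p(p+1)$. Apply Fact 1 to the basis $D^{-1}w_1,D^{-1}w_2,D^{-1}w_3$. We obtain a sequence $\lambda\to\infty$ and bases $f_1,f_2,f_3$ of $\mathbb Z^3$, depending on $\lambda$, with

$$A_\lambda f_s\to w_s\qquad(s=1,2,3).\tag{4}$$

All limits below are taken along this sequence.

Let $a=-\delta\cdot f_1$, $b=-\delta\cdot f_2$ and $c=\delta\cdot f_3$. By (4), $\kappa\lambda^2(a,b,c)\to(1,1+\epsilon,p+1)$. Thus $b/a\to1+\epsilon$, and for large $\lambda$,

$$0<a<b<2a\le pa<c<(p+2)a.\tag{5}$$

*Step 2: an origin.* Let $\omega=(\tfrac12,\tfrac p2,p+\tfrac12)$. Define $o\in\mathbb Z^3$ by $o_s=\lfloor\lambda\omega_s/\delta_s\rfloor$, and put $h=\delta\cdot o$. Then $h=\Theta(\lambda)$, so $h>a$ for large $\lambda$. Every integer vector has a unique representation

$$x(i,j,k)=o+if_1+jf_2+kf_3,\qquad i,j,k\in\mathbb Z,$$

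and its relief is

$$\delta\cdot x(i,j,k)=h-ia-jb+kc.\tag{6}$$

For fixed $(i,j,k)$ and $x=x(i,j,k)$, we have

$$\frac{(\delta_1x_1,\ \delta_2x_2,\ \delta_3x_3)}{\lambda}\to\Big(i+\tfrac12,\ \ p\big(j+\tfrac12\big),\ \ p+\tfrac12-i-pj\Big).\tag{7}$$

The first two coordinates follow from (4). The third then follows from $\delta\cdot f_s/\lambda\to0$. No coordinate of the limit is zero, and all three are positive exactly when

$$i\ge0,\qquad j\ge0,\qquad i+pj\le p.\tag{8}$$

*Step 3: the actions with relief near $h$.* We claim that, for large $\lambda$, every $x=x(i,j,k)\ge0$ with $|\delta\cdot x-h|\le2Ta$ satisfies (8).

For such an $x$ we have $0\le\delta_sx_s\le\delta\cdot x=O(\lambda)$ and $\lambda^2\,\delta\cdot(x-o)=O(1)$. Hence $A_\lambda(x-o)$ is bounded, uniformly in $x$ and $\lambda$. Its coordinates in the basis $A_\lambda f_1,A_\lambda f_2,A_\lambda f_3$ are $(i,j,k)$, and this basis converges to a basis. So $(i,j,k)$ lies in a finite set that does not depend on $\lambda$. By (7), for large $\lambda$ each member of this set that violates (8) gives a vector with a negative coordinate. This proves the claim.

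*Step 4: property i).* Let $S=To+pf_1+f_2+f_3$, and define

$$\begin{aligned}
P&:\quad x(0,0,0),\quad\text{then }x(1,0,0)\text{ for }p\text{ periods},\quad\text{then }x(0,1,1);\\
Q&:\quad x(0,0,0)\text{ for }p\text{ periods},\quad\text{then }x(p,0,1),\quad\text{then }x(0,1,0).
\end{aligned}$$

All five triples satisfy (8), so by (7) these actions are nonnegative for large $\lambda$. Both sequences sum to $S$. Thus $S$ is a valid inventory and $P,Q$ are schedules.

By (5) and (6), the reliefs of $P$ are $h$, $h-a$ and $h-b+c>h$. The reliefs of $Q$ are $h$, $h-pa+c>h$ and, in the last period, $h-b$.

*Step 5: property ii).* Take a schedule whose reliefs all exceed $h-b$. They sum to $Th-pa-b+c$, so each is less than

$$h+(c-pa)+(T-2)b<h+2Ta.$$

By Step 3, its actions $x(i_t,j_t,k_t)$ all satisfy (8). Moreover,

$$\sum_t(i_t,j_t,k_t)=(p,1,1).$$

Exactly one period has $j_t=1$, and (8) forces $i_t=0$ there. Its relief $h-b+k_tc$ exceeds $h-b$, so $k_t\ge1$.

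Every other period has $j_t=0$ and relief $h-i_ta+k_tc>h-b$. Since $i_t\ge0$ and $c>b$, it has $k_t\ge0$. The $k_t$ sum to $1$, so all these periods have $k_t=0$. Then $i_ta<b<2a$ gives $i_t\in\{0,1\}$. Since the $i_t$ sum to $p$, exactly $p$ periods have relief $h-a$. ∎

*Proof of Theorem 4:* By Fact 1 and Fubini's theorem, $(\delta_1/\delta_3,\delta_2/\delta_3)$ is generic for almost every $\delta$. This condition does not involve $T$. Use inventories containing only the first three types. For $T\ge4$, Lemmas 4 and 5 give $G_T(\delta)\ge(T-2)/(1+\epsilon)^\gamma$ for every $\epsilon\in(0,1)$. Theorem 2 gives the matching upper bound and also settles $T=3$. ∎

**Corollary 1:** For every $T\ge4$ and $\epsilon>0$, there are three positive integer sizes with $\max_i\delta_i<(1+\epsilon)\min_i\delta_i$ and $G_T(\delta)>T-2-\epsilon$.

*Proof:* Choose $\delta$ as in the proof of Theorem 4, close enough to $(1,1,1)$ to satisfy the first inequality. That proof supplies an inventory and a finitely supported demand with $\mathrm{STAT}>(T-2-\epsilon)\,\mathrm{OPT}$. With these fixed, both costs are minima of finitely many continuous functions of $\delta$. Both strict inequalities therefore hold at a nearby rational $\delta$. Now clear denominators. ∎

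Theorem 4 cannot hold for every triple, since Theorem 1 gives $G_T(1,q,q')=1$ for all positive integers $q,q'$. We do not characterize all the exceptions.

**Remark 1:** For peak load, $\mathrm{STAT}\le\mathrm{OPT}+\max_i\delta_i$. To see this, let $\bar r=\delta\cdot S/T$ and apply Lemma 1 to all real relief vectors with sum $T\bar r$. Every such vector majorizes the constant vector, so OPT is at least the cost of constant relief $\bar r$. Assigning each contract in turn to a period of least relief gives every period at least $\bar r-\max_i\delta_i$. A large ratio thus requires an optimal cost that is small relative to the largest contract.

## IV. A NUMERICAL EXAMPLE

The policies in our lower bounds gain by learning which demand scenario holds. The following exact calculation shows that, with three sizes, adaptivity can help even when there is nothing to learn.

Consider peak load with $T=4$, $\delta=(4,6,9)$ and $S=(3,4,1)$. Let the demands be i.i.d., equal to $13$ with probability $1/4$ and to $10$ otherwise. The schedules $P$ and $Q$ from the proof of Theorem 3, with $p=2$, now have reliefs $(12,10,10,13)$ and $(12,12,12,9)$.

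One of these is the best schedule. The total relief is $45$, and the period containing the contract of size $9$ has relief $9$, $13$ or at least $15$.

- If it has relief $9$, the relief vector majorizes that of $Q$.
- If it has relief $13$, the other three reliefs are even and sum to $32$, so the vector majorizes that of $P$.
- If it has relief at least $15$, the vector majorizes $(15,10,10,10)$, which majorizes that of $P$.

Table I gives the costs.

**TABLE I.** Expected peak shortfall.

| Schedule | Given $X_1=10$ | Given $X_1=13$ | Overall |
|---|---|---|---|
| $P$ | $21/16$ | $15/8$ | $93/64$ |
| $Q$ | $7/4$ | $7/4$ | $7/4$ |

The two schedules share their first action. Continuing with $P$ after $X_1=10$ and with $Q$ after $X_1=13$ costs

$$\frac34\cdot\frac{21}{16}+\frac14\cdot\frac74=\frac{91}{64}<\frac{93}{64}=\mathrm{STAT}.$$

Once a shortfall of $1$ has occurred, the unit shortfall that $Q$ cannot avoid adds nothing to the peak, and $Q$ becomes the better continuation. By Theorems 1 and 2, no such example exists with fewer sizes or with three periods. With one or two periods every policy that uses all contracts is already static.
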